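# Smallest Efficiency-Equivalent Polyhedra for Multiple-Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome space algorithms for a multiple-objective linear program replace the outcome set by another polyhedron with the same efficient points. We ask how few inequalities such a polyhedron can have. Suppose that there are $p$ criteria and that the efficient outcome set has dimension $d\ge 1$, at most $N$ faces, and at most $v$ extreme points. For fixed $d$, and for $N$ and $v$ at least a constant multiple of $p$, the worst-case answer is $\Theta(p^{d+1}N)$ in terms of $N$ and $\Theta(p^{d+1}v^{\lceil d/2\rceil})$ in terms of $v$. For all $p>d$, there are arbitrarily large instances on which the polyhedron used in Benson's hybrid algorithm is smallest up to an additive term depending only on $p$ and $d$. Deciding whether a given number of inequalities suffices is complete for the existential theory of the reals when $d=2$ and the outcome set is given as the convex hull of listed points. Finally, for some problems with rational data, irrational coefficients save a fixed fraction of the inequalities.

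**Key Words.** Multiple-objective linear programming, efficiency-equivalent polyhedra, outcome set, upper bound theorem, nonnegative rank.

## 1. Introduction

Consider the problem

$$\text{(MOLP)}\qquad \text{Vmax } Cx,\qquad \text{s.t. } x\in X,$$

where $C$ has $p\ge2$ rows and $X$ is a nonempty polytope. A point $y$ of a set $Z\subseteq\mathbb R^p$ is *efficient* in $Z$ if no other $z\in Z$ satisfies $z\ge y$. Let $Y^==\{Cx\mid x\in X\}$ be the outcome set, $Y_E^=$ its set of efficient points, and $E$ its set of efficient extreme points. A polyhedron is *efficiency equivalent* to $Y^=$ if its set of efficient points is $Y_E^=$. Two examples are

$$P=Y^=-\mathbb R^p_+,\qquad Y=\{y\in P\mid y\ge\hat y\},$$

where $\hat y$ is smaller in every coordinate than every outcome.

Benson's hybrid algorithm (Ref. 1), like his outer approximation algorithm (Ref. 2), finds $E$ by building a description of $Y$, one inequality per iteration. Ref. 1 also observes that, with such a description in hand, decision space methods could be applied directly in $\mathbb R^p$. In both cases, the number of inequalities matters. Yet $Y$ is only one of many efficiency-equivalent polyhedra, and it can be far from the smallest (Remark 3.1 below).

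We therefore study the least number $\rho$ of linear inequalities that define a polyhedron efficiency equivalent to $Y^=$. The polyhedron may be unbounded, it may have any dimension, and it need not contain $Y^=$. Does a small efficient set always admit a small description of this kind? Can a smallest one be found?

Earlier work concerns particular polyhedra. Dauer and Saleh (Ref. 3) and Gallagher and Saleh (Ref. 4) construct inequality descriptions of an efficiency-equivalent polyhedron. Burton and Ozlen (Ref. 5) avoid the many inefficient vertices of $Y$ by working with $P$ projectively. For fixed $p$, the upper bound theorem (Ref. 6) gives $O(|E|^{\lfloor p/2\rfloor})$ facets, and this quantity appears in the running time analysis of Bökler and Mutzel (Ref. 7).

The efficient faces of $Y^=$ are the bounded faces of $P$. Such complexes are studied by Herrmann, Joswig, and Pfetsch (Ref. 8) and by Eppstein and Löffler (Ref. 9). From Ref. 9, we take the idea of using the dimension of the complex as a parameter. The bounds there run in the opposite direction, from the number of facets to the number of bounded faces. To our knowledge, the minimum over all efficiency-equivalent polyhedra has not been studied.

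In this article, we determine the worst-case order of $\rho$ in terms of the size and the dimension $d$ of the efficient set. The upper bound holds for $Y$ and replaces the exponent $\lfloor p/2\rfloor$ by $\lceil d/2\rceil$. The matching lower bound holds for every efficiency-equivalent polyhedron. When $d$ is unrestricted, no polynomial in $p$ and the total number of efficient faces bounds $\rho$.

We also show that $\rho$ encodes the nonnegative rank of an arbitrary nonnegative rational matrix, over every subfield of $\mathbb R$, already when $d=2$. This uses the known connection between nonnegative rank and nested polytopes (Refs. 10–11). The hardness of those problems (Refs. 12–14) does not apply directly, because in our setting the inner polyhedron determines the outer one.

Section 2 gives background and two lemmas. Section 3 proves the worst-case bounds, and Section 4 treats the computation of $\rho$. Section 5 lists consequences for outcome space methods, and Section 6 concludes.

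## 2. Theoretical Background

An *efficient face* is a nonempty face of $Y^=$ contained in $Y_E^=$. We use the following standard facts (Ref. 15). The efficient faces are exactly the sets of maximizers over $Y^=$ of the functions $\langle\lambda,\cdot\rangle$ with $\lambda>0$. Their union is $Y_E^=$. For every $z\in P$, some $y\in Y_E^=$ satisfies $y\ge z$.

Let $f_k$ be the number of efficient faces of dimension $k$, let $N=\sum_k f_k$, and let $d$ be the largest $k$ with $f_k>0$. Let $r(Y)$ be the number of facets of $Y$. Since $Y$ is full dimensional, $\rho\le r(Y)$.

**Lemma 2.1.** A polyhedron $Z$ is efficiency equivalent to $Y^=$ if and only if $Y_E^=\subseteq Z\subseteq P$.

**Proof.** Let $Z$ be efficiency equivalent to $Y^=$. Then $Y_E^=\subseteq Z$. Since $Z$ has an efficient point, it has no nonzero nonnegative recession direction. For $z\in Z$, the set $Z\cap(z+\mathbb R_+^p)$ is therefore compact. A point of this set with largest coordinate sum is efficient in $Z$, so it lies in $Y_E^=$. Hence $z\in P$.

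Conversely, assume the two inclusions. Each $z\in Z$ satisfies $z\le y$ for some $y\in Y_E^=\subseteq Z$. Thus only points of $Y_E^=$ can be efficient in $Z$. If $y'\in Y_E^=$ and $y'\le z\in Z$, then $y'\le z\le y$ forces $y'=z$. So all of them are. □

Let $\Delta=\{\lambda\in\mathbb R_+^p\mid\sum_i\lambda_i=1\}$. Each facet of $P$ has a unique outer normal in $\Delta$. For an efficient face $F$, let $\operatorname{lin}F$ be the linear subspace parallel to $F$, and put

$$Q(F)=\Delta\cap(\operatorname{lin}F)^\perp .$$

This polytope contains a positive vector, so its dimension is $p-1-\dim F$. It has at most $p$ facets.

**Lemma 2.2.** Let $G$ be a facet of $P$ whose normal $\lambda\in\Delta$ has support $S$. Then there is an efficient face $F\subseteq G$ such that $\lambda$ is a vertex of $Q(F)$ and the projection of $F$ onto the coordinates in $S$ has dimension $|S|-1$. In particular, $|S|\le\dim F+1$.

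**Proof.** Let $L$ be the subspace of vectors that vanish on $S$. Given $z\in G$, choose $y\in Y_E^=$ with $y\ge z$. Since $z$ maximizes $\langle\lambda,\cdot\rangle$ over $P$, we have $y\in G$ and $y-z\in L$. Thus $G$ is covered by the finitely many sets $F+L$, where $F\subseteq G$ is an efficient face. One of these sets has dimension $p-1$, and for it

$$\operatorname{lin}F+L=\lambda^\perp .$$

This gives the dimension of the projection. It also shows that $\lambda$ is the only point of $Q(F)$ that vanishes outside $S$. Hence $\lambda$ is a vertex. □

The last assertion resembles results on the number of criteria needed to decide efficiency (Ref. 16), where the parameter is the dimension of the decision space.

For $0\le k\le p-1$, define

$$U(p,k)=\binom{\lfloor (p+k+1)/2\rfloor}{k+1}+\binom{\lfloor (p+k)/2\rfloor}{k+1}.$$

For fixed $k$, we have $U(p,k)\sim p^{k+1}/(2^k(k+1)!)$. We need three facts about polytopes (Ref. 6 and Ref. 17, Chapters 5 and 8).

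(F1) A polytope of dimension $p-1-k$ with at most $p$ facets has at most $U(p,k)$ vertices. A simple polytope attains this bound.

(F2) For fixed $j$, a $j$-polytope with $v$ vertices has $O(v^{\lfloor j/2\rfloor})$ facets. For $j\ge2$, the cyclic polytopes, which are simplicial, attain this order.

(F3) A Schlegel diagram of a simplicial $(d+1)$-polytope with $v$ vertices and $M+1$ facets is a triangulation of a $d$-simplex. It has $v$ vertices and $M$ cells, and it leaves the boundary of the simplex undivided. Its cells are the domains of linearity of a convex piecewise affine function.

## 3. Worst-Case Size

**Theorem 3.1.** Every instance of problem (MOLP) satisfies

$$\rho\le r(Y)\le p+\sum_{k=0}^{d}U(p,k)f_k. \tag{1}$$

Moreover, $r(Y)=O(p^{d+1}|E|^{\lceil d/2\rceil})$, with a constant that depends only on $d$.

**Proof.** The polytope $Y$ has at most $p$ more facets than $P$. A facet of $P$ is determined by its normal, so Lemma 2.2 and (F1) give (1).

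Now fix a support $S$ with $|S|=k+1\le d+1$, and let $E_S$ be the projection of $E$ onto these coordinates. By Lemma 2.2, each facet of $P$ with support $S$ is determined by a $k$-dimensional face of the polytope $\operatorname{conv}E_S\subseteq\mathbb R^{k+1}$. By (F2), there are $O(|E|^{\lceil k/2\rceil})$ such faces. Summing over $S$ completes the proof. □

The next result shows that no other choice of polyhedron improves on $Y$ by much in the worst case. We start with a nearly flat efficient surface made of $M$ simplices and attach $p$ further cells. The added cells force every valid inequality that is binding on one of the simplices to have an almost nonnegative normal. This leaves too little freedom for one inequality to replace several facets of $Y$.

**Theorem 3.2.** Let $1\le d<p$, and let $v$ and $M+1$ be the numbers of vertices and facets of some simplicial $(d+1)$-polytope. Then there is an instance with $p$ criteria that has the following properties.

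(a) Its efficient outcome set has dimension $d$, and

$$|E|\le v+pd,\qquad f_d\le M+p,\qquad N\le2^{d+1}(M+p).$$

(b) For a number $c(p,d)$ that depends only on $p$ and $d$,

$$M\,U(p,d)\le\rho\le r(Y)\le M\,U(p,d)+c(p,d).$$

**Proof.** *Step 1. The linear part.* By (F1), there is a polytope of dimension $D=p-1-d$ with $U(p,d)$ vertices, described by $p$ inequalities of which exactly $D$ are binding at each vertex. If necessary, we pad the description with inequalities that are never binding. Since the polytope is bounded, its slack functions can be scaled by positive factors so that their sum is identically 1. The slack map then carries it onto a set

$$Q=\Big\{\lambda\in\Delta\ \Big|\ \sum_i\lambda_ib^i=0\Big\},\qquad b^1,\dots,b^p\in\mathbb R^d .$$

Let $\mathcal S$ be the family of supports of the vertices of $Q$. It consists of $U(p,d)$ sets of size $d+1$. For $S\in\mathcal S$, the corresponding vertex is the only point of $Q$ that vanishes outside $S$. Hence the $b^i$, $i\in S$, are affinely independent, and the origin is interior to their convex hull. So there is a $\gamma>0$ with

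$$\min_{i\in S}\langle b^i,u\rangle\le-\gamma\|u\|,\qquad u\in\mathbb R^d,\ S\in\mathcal S. \tag{2}$$

Let $u^S\in\mathbb R^p$ have entries 1 on $S$ and $-R$ elsewhere. As $R\to\infty$, the compact sets

$$Q_S=\{\lambda\in Q\mid\langle\lambda,u^S\rangle\ge0\},\qquad S\in\mathcal S,$$

shrink to distinct vertices of $Q$. Fix $R$ so that they are pairwise disjoint.

*Step 2. The cells.* By (F3), there are a $d$-simplex $T_0\subseteq\mathbb R^d$ and a function $\varphi=\max\{\varphi_1,\dots,\varphi_M\}$, with each $\varphi_m$ affine, such that the sets

$$\sigma_m=\{t\in T_0\mid\varphi(t)=\varphi_m(t)\}$$

triangulate $T_0$ without dividing its boundary. The gradients $\nabla\varphi_m$ are distinct.

Choose a facet of $T_0$. Its centroid lies in only one simplex, say $\sigma_1$. Choose $t^*$ beyond this facet and close to the centroid, and let $T_1$ be the convex hull of $t^*$ and the facet. If $t^*$ is close enough, then $T=T_0\cup T_1$ is convex and $\varphi(t^*)=\varphi_1(t^*)$. It follows that $\varphi=\varphi_1$ on $T_1$.

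Let $s$ be the affine function that vanishes on the chosen facet and has $s(t^*)=p$. Put

$$h_i(t)=\max\{0,\,s(t)-i+1\},\qquad i=1,\dots,p.$$

The *cells* are the $M$ simplices $\sigma_m$ and the $p$ slabs $\{t\in T_1\mid i-1\le s(t)\le i\}$. Each slab in turn adds at most $d$ vertices and at most $2(2^d-1)$ faces. So the cells have at most $v+pd$ vertices and at most $2^{d+1}(M+p)$ nonempty faces in all.

*Step 3. The instance.* For $\varepsilon>0$, define $y:T\to\mathbb R^p$ by

$$y_i(t)=\langle b^i,t\rangle-\varepsilon^{p+1}\varphi(t)-\varepsilon^{p+1-i}h_i(t). \tag{3}$$

Each $y_i$ is concave on $T$ and affine on every cell. Let the columns of $C$ be the images under $y$ of the vertices of the cells, and let $X$ be the unit simplex. Then $Y^==\operatorname{conv}y(T)$.

From now on, $\varepsilon$ is sufficiently small. Constants in $O(\varepsilon)$ depend only on the objects chosen in Steps 1 and 2. The last two terms in (3) have Lipschitz constant $O(\varepsilon)$. Hence (2) gives, for each $S\in\mathcal S$,

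$$y_i(t')\ge y_i(t)\ \text{ for all } i\in S\quad\Longrightarrow\quad t'=t. \tag{4}$$

By concavity, every $z\in P$ satisfies $z\le y(t')$ for some $t'\in T$. Together with (4), this shows that $y$ is injective and that $Y_E^==y(T)$.

An efficient face therefore equals $y(\sigma)$, where $\sigma$ is the set of maximizers of $\langle\lambda,y(\cdot)\rangle$ over $T$ for some $\lambda>0$. This function is constant on the convex set $\sigma$, so each of the convex functions $\varphi,h_1,\dots,h_p$ is affine on $\sigma$. Hence $\sigma$ lies in one cell and is a face of that cell. This proves (a).

*Step 4. The lower bound.* Say that a vector $a\in\mathbb R^p$ with $\|a\|_1=1$ *serves* $m$ if $\langle a,y(\cdot)\rangle$ attains its maximum over $T$ at the centroid $t^m$ of $\sigma_m$. Suppose that $a$ serves $m$, and let $\alpha=\sum_ia_i$. The gradient vanishes at $t^m$, so

$$\sum_ia_ib^i=\varepsilon^{p+1}\alpha\,\nabla\varphi_m. \tag{5}$$

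In view of (5), maximality at $t^m$ says that

$$\varepsilon^{p+1}\alpha\,[\varphi(t)-\varphi_m(t)]+\sum_j\varepsilon^{p+1-j}a_jh_j(t)\ge0,\qquad t\in T.$$

Choose $t$ with $s(t)=i$. Then $h_i(t)=1$, and $h_j(t)=0$ for $j>i$. Division by $\varepsilon^{p+1-i}$ gives

$$a_i\ge-O(\varepsilon),\qquad i=1,\dots,p. \tag{6}$$

Two conclusions follow. First, $\alpha=1-O(\varepsilon)>0$. By (5), the vector $a$ then serves only one $m$. Second, by (5) and (6), every limit of serving vectors as $\varepsilon\to0$ belongs to $Q$. Since the sets $Q_S$ are disjoint, compactness shows that, for small $\varepsilon$, a serving vector satisfies $\langle a,u^S\rangle>0$ for at most one $S\in\mathcal S$.

Now let a finite system of inequalities define an efficiency-equivalent polyhedron $Z$. By Lemma 2.1, $y(T)\subseteq Z\subseteq P$. Fix $m$ and $S$. By (4), the point $y(t^m)+\eta u^S$ lies outside $P$ for every $\eta>0$. So some inequality $\langle a,z\rangle\le\beta$ of the system is binding at $y(t^m)$ and has $\langle a,u^S\rangle>0$. After scaling, $a$ serves $m$. By the two conclusions above, different pairs $(m,S)$ give different inequalities. Hence $\rho\ge M\,U(p,d)$.

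*Step 5. The upper bound.* Assign each facet of $P$, with normal $\lambda$, to an efficient face $y(\sigma)$ as in Lemma 2.2. At most $(p+1)2^{d+1}$ of the faces $\sigma$ are faces of slabs or lie in the boundary of $T_0$. By (F1), the number of facets assigned to these is bounded in terms of $p$ and $d$.

Any other $\sigma$ contains an interior point of $T_0$, and $\langle\lambda,y(\cdot)\rangle$ is maximal at that point. This implies $\|\sum_i\lambda_ib^i\|=O(\varepsilon)$. Every point of $Q$ has at least $d+1$ positive entries, so by compactness the same holds for $\lambda$ when $\varepsilon$ is small. Lemma 2.2 then gives $\dim\sigma=d$. Thus $\sigma$ is one of the $M$ simplices, and by (F1) it receives at most $U(p,d)$ facets. This proves (b). □

In the next result, logarithms have base 2.

**Corollary 3.1.**

(a) Fix $d\ge1$, and consider instances with $p>d$ criteria whose efficient outcome set has dimension $d$. If $N_0\ge2^{d+3}p$, then the largest $\rho$ subject to $N\le N_0$ is $\Theta(p^{d+1}N_0)$. If $v_0\ge2(d+2)p$, then the largest $\rho$ subject to $|E|\le v_0$ is $\Theta(p^{d+1}v_0^{\lceil d/2\rceil})$.

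(b) Fix $d\ge1$. For the instances of Theorem 3.2, the ratio of $\rho$ to the right-hand side of (1) tends to 1 as $p\to\infty$ and $M/p\to\infty$.

(c) Let $d$ be unrestricted, and let $p,N_0\to\infty$ with $\log p=o(\log N_0)$ and $\log N_0=o(p)$. Then the largest $\rho$ subject to $N\le N_0$ is

$$N_0^{(1+o(1))\log(p/\log N_0)}.$$

In particular, no polynomial in $p$ and $N$ bounds $\rho$.

**Proof.** (a) The upper bounds follow from Theorem 3.1. Stacked polytopes realize all values $M=d+1+jd$, $j\ge0$, so one of them has

$$2^{-d-2}N_0\le M\le2^{-d-1}N_0-p.$$

Theorem 3.2 gives the first lower bound. For the second, use the cyclic polytope with $v_0-pd$ vertices.

(b) The right-hand side of (1) is at most $(M+p)[U(p,d)+O(p^d)]$.

(c) A $d$-polytope has at least $2^{d+1}-1$ nonempty faces. Hence $d+1\le L$, where $L=\log(N_0+1)$, and (1) gives

$$\rho\le p+2N_0(3p/L)^L.$$

For the lower bound, apply Theorem 3.2 to a simplex, with

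$$M=d+1=\lfloor\log(N_0/(2p))\rfloor=(1-o(1))L.$$

Then $N\le N_0$ and $\rho\ge U(p,d)\ge[p/(2d+2)]^{d+1}$. □

**Remark 3.1.** The polytope $Y$ is not close to smallest on every instance. Take $Y^=$ to be the image of $T_0$ under $t\mapsto(\langle b^i,t\rangle)_{i=1}^p$. This simplex is entirely efficient and can be described by $p+2$ inequalities, so $\rho\le p+2$. However, every vertex of $Q$ is the normal of a facet of $Y$, so $r(Y)\ge U(p,d)$.

## 4. Finding a Smallest Polyhedron

Let $\mathbb F$ be a subfield of $\mathbb R$. For an instance with rational data, define $\rho_{\mathbb F}$ like $\rho$, but with all coefficients required to lie in $\mathbb F$. For a nonnegative rational matrix $W$, let $\operatorname{rk}^+_{\mathbb F}W$ be the least inner dimension of a factorization of $W$ into two nonnegative matrices over $\mathbb F$.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. We use two known results.

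(F4) Given $W$ and $r$, it is $\exists\mathbb R$-complete to decide whether $\operatorname{rk}^+_{\mathbb R}W\le r$ (Shitov, Ref. 12).

(F5) Some nonnegative rational matrix $W$ has $\operatorname{rk}^+_{\mathbb Q}W>\operatorname{rk}^+_{\mathbb R}W$ (Chistikov et al., Ref. 14).

Let $W$ have $h\ge1$ rows, none of them zero, and $k\ge2$ columns. Scale each row to have sum 1, which does not change any of these ranks. Let $\mathcal L$ be the family of linear forms on $\mathbb R^{k+2}$ that consists of the $h$ *row forms* $\sum_{j\le k}W_{ij}\xi_j$ and the $3k$ forms

$$\ell_j'=\xi_j+\xi_{k+1},\qquad \ell_j''=\xi_j+\xi_{k+2},\qquad \ell_j'''=\xi_j+\xi_{k+1}+\xi_{k+2},\qquad j\le k. \tag{7}$$

With $e^j$ denoting the unit vectors, put

$$w=e^1+\dots+e^k,\qquad \mathcal A=\{e^1,\dots,e^{k+2},\,w-e^{k+1},\,w-e^{k+2}\}.$$

Every $\ell\in\mathcal L$ is nonnegative on $\mathcal A$ and has $\ell(w)=1$. Let

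$$K_0=\{\xi\mid\ell(\xi)\ge0\text{ for all }\ell\in\mathcal L\}.$$

Call a finite family of linear forms *separating* if the cone on which they are all nonnegative contains $\mathcal A$ and is contained in $K_0$.

**Lemma 4.1.** The least size of a separating family with coefficients in $\mathbb F$ is

$$\kappa_{\mathbb F}=3k+\operatorname{rk}^+_{\mathbb F}W.$$

**Proof.** A form with coefficient vector $g$ is nonnegative on $\mathcal A$ if and only if

$$g\ge0,\qquad g_{k+1},\,g_{k+2}\le g_1+\dots+g_k.$$

These vectors form the cone over the product of a simplex and a square. By the Farkas lemma, a family of such forms is separating if and only if every member of $\mathcal L$ is a nonnegative combination of them. The multipliers may be taken in $\mathbb F$.

The forms (7) span distinct extreme rays of the cone, so a separating family contains a positive multiple of each. Any form used to represent a row form has $g_{k+1}=g_{k+2}=0$, so it is not one of these multiples. The representations of the row forms give a nonnegative factorization of $W$. This proves the lower bound.

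Conversely, the forms (7), together with the rows of the right factor of a nonnegative factorization, are separating. □

We next shrink $K_0$ slightly, so that the vectors of $\mathcal A$ can become directions of efficient edges. For $a\in\mathcal A$, define a linear form $\pi_a$ as follows.

- If $a=e^j$ with $j\le k$, let $\pi_a=\xi_j-\xi_{j'}$ for some fixed $j'\le k$ with $j'\ne j$.
- If $a=e^j$ with $j>k$, let $\pi_a=\xi_j$.
- If $a=w-e^j$ with $j>k$, let $\pi_a=-\xi_j$.

In each case, $\pi_a(a)=1$, $\pi_a(w)=0$, and $\pi_a\le1$ on $\mathcal A$.

Let $\tau_a$ be the sum of the forms in $\mathcal L$ that vanish at $a$. Let $\delta\le1$ be the least positive value of $\ell(a)$ over $\ell\in\mathcal L$ and $a\in\mathcal A$. Put

$$\Lambda=6/\delta,\qquad\chi_a=\pi_a-\Lambda\tau_a,\qquad K=\{\xi\in K_0\mid\chi_a(\xi)\le0\text{ for all }a\in\mathcal A\}.$$

Note that $\chi_a(a)=1$.

**Lemma 4.2.** Let $a\in\mathcal A$.

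(a) The forms in $\mathcal L$ that vanish at $a$ have common kernel $\mathbb Ra$. Hence, for each $a'\in\mathcal A\setminus\{a\}$, one of them is positive at $a'$.

(b) If $\xi\in K_0$, then $\xi-\chi_a(\xi)a\in K$.

**Proof.** Put $u=\xi-\pi_a(\xi)a$. We claim that each coordinate of $u$, as a function of $\xi$, is a combination of the forms that vanish at $a$, with coefficients in $[-1,1]$.

For $a=e^j$ with $j\le k$, the coordinates of $u$ are among the $\xi_i$ with $i\ne j$. For $i\le k$ with $i\ne j$, we have

$$\xi_i=\ell_i'+\ell_i''-\ell_i''',\qquad \xi_{k+1}=\ell_i'''-\ell_i'',\qquad \xi_{k+2}=\ell_i'''-\ell_i'.$$

For $a=e^{k+1}$, we have $u_{k+1}=0$, and $u_{k+2}$ equals $\sum_jW_{1j}\ell_j''$ minus the first row form. Also, $u_j=\ell_j''-u_{k+2}$ for $j\le k$.

For $a=w-e^{k+1}$, we have $u_{k+1}=0$, $u_{k+2}=\ell_1'''-\ell_1'$, and $u_j=\ell_j'$ for $j\le k$.

The other two cases are symmetric. This proves the claim, and (a) follows.

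Now let $\xi\in K_0$ and $\tau=\tau_a(\xi)$. The claim gives $\|u\|_\infty\le\tau$. The vector in (b) is $\xi'=u+\Lambda\tau a$. If $\ell\in\mathcal L$ vanishes at $a$, then $\ell(\xi')=\ell(\xi)\ge0$. Otherwise,

$$\ell(\xi')\ge-3\tau+\Lambda\delta\tau=3\tau.$$

Thus $\xi'\in K_0$. For $a'\ne a$, part (a) applied to $a'$ gives $\tau_{a'}(\xi')\ge3\tau$, so

$$\chi_{a'}(\xi')\le(2+\Lambda)\tau-3\Lambda\tau\le0.$$

Finally, $\chi_a(\xi')=0$. Hence $\xi'\in K$. □

**Theorem 4.1.** Let $W$ be as above, and let $M\ge1$ be an integer. In time polynomial in $M$ and the encoding length of $W$, one can construct a rational instance in which $X$ is a unit simplex, $p=h+4k+6$, and $d=2$, such that for every subfield $\mathbb F$ of $\mathbb R$,

$$M\kappa_{\mathbb F}\le\rho_{\mathbb F}\le M\kappa_{\mathbb F}+p+4. \tag{8}$$

**Proof.** *Step 1. The instance.* For $m=1,\dots,M$, let $\varphi_m(t)=(2m-1)t-m(m-1)$, and put $\varphi=\max_m\varphi_m$. On $[0,M]$, this function interpolates $t^2$ linearly between the integers. Define

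$$H=\{(\varphi(t)w+\alpha a,\ t)\mid0\le t\le M,\ 0\le\alpha\le1,\ a\in\mathcal A\}\subseteq\mathbb R^{k+3}.$$

This set is a union of parallelograms whose vertices are

$$(m^2w,\,m),\qquad(m^2w+a,\,m),\qquad m=0,\dots,M,\ a\in\mathcal A. \tag{9}$$

Define the linear map $\Pi:\mathbb R^{k+3}\to\mathbb R^p$ by

$$\Pi(\xi,t)=\big(t,\ -t,\ (-\ell(\xi))_{\ell\in\mathcal L},\ (\chi_a(\xi))_{a\in\mathcal A}\big).$$

It is injective by Lemma 4.2(a), and

$$\Pi(\xi,t)\le\Pi(\xi',t')\iff t=t'\text{ and }\xi-\xi'\in K. \tag{10}$$

Let the columns of $C$ be the images of the points (9), and let $X$ be the unit simplex. Then $Y^==\Pi(\operatorname{conv}H)$.

*Step 2. The efficient set.* The convex set

$$B=\{(\xi,t)\mid0\le t\le M,\ \ \ell(\xi)\ge\varphi(t)\ \text{for }\ell\in\mathcal L,\ \ \pi_a(\xi)\le1\ \text{for }a\in\mathcal A\}$$

contains $H$. Let $(\xi,t)\in B$, and put $\zeta=\xi-\varphi(t)w\in K_0$. If $\zeta\notin K$, then $\alpha=\chi_a(\zeta)>0$ for some $a$. In that case, $\alpha\le\pi_a(\zeta)=\pi_a(\xi)\le1$, and $\zeta-\alpha a\in K$ by Lemma 4.2(b). If $\zeta\in K$, take $\alpha=0$.

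By (10), every point of $\Pi(B)$ is therefore less than or equal to a point of $\Pi(H)$. Hence

$$\Pi(B)\subseteq P,\qquad Y_E^=\subseteq\Pi(H). \tag{11}$$

No two distinct points of $\Pi(H)$ are comparable. To see this, suppose that $\alpha a-\alpha'a'\in K$, where $\alpha,\alpha'\ge0$. By Lemma 4.2(a), either $a'=a$ or $\alpha'=0$, so the difference is a multiple of $a$. The only multiple of $a$ in $K$ is zero, because $\chi_a(a)=1$ and $-a\notin K_0$.

It follows that $Y_E^==\Pi(H)$ and $d=2$.

*Step 3. The upper bound.* Take a separating family of $\kappa_{\mathbb F}$ forms $g$ over $\mathbb F$. In the definition of $B$, replace the conditions $\ell(\xi)\ge\varphi(t)$ by the $M\kappa_{\mathbb F}$ inequalities

$$g(\xi)\ge g(w)\varphi_m(t).$$

Call the resulting polyhedron $B'$. Each $g$ is nonnegative on $\mathcal A$ and at $w$, so $H\subseteq B'$. On $B'$, every $g$ is nonnegative at $\xi-\varphi(t)w$, so $B'\subseteq B$. By (11) and Lemma 2.1, $\Pi(B')$ is efficiency equivalent to $Y^=$.

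The polyhedron $B'$ is defined by $M\kappa_{\mathbb F}+k+6$ inequalities. They transfer to $\mathbb R^p$ through a rational left inverse of $\Pi$. The range of $\Pi$ has codimension $p-k-3$, so it can be defined by $p-k-2$ rational inequalities. The total is $M\kappa_{\mathbb F}+p+4$.

*Step 4. The lower bound.* Let a system over $\mathbb F$ define an efficiency-equivalent polyhedron $Z$. Substitution of $\Pi$ turns it into inequalities

$$g(\xi)+\beta t+\beta'\ge0$$

over $\mathbb F$ that define $Z'=\Pi^{-1}(Z)$. By Lemma 2.1 and (10),

$$H\subseteq Z'\subseteq\operatorname{conv}H+(K\times\{0\}).$$

In particular, $\xi-\varphi(t)w\in K_0$ for all $(\xi,t)\in Z'$.

Fix $m\in\{1,\dots,M\}$, and let $z^m$ be the midpoint of $((m-1)^2w,\,m-1)$ and $(m^2w,\,m)$. Consider the inequalities with $g\ne0$ that are binding at $z^m$. They are binding at both endpoints. Since they hold at the points (9), their forms $g$ are nonnegative on $\mathcal A$.

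If all these forms are nonnegative at a vector $u$, then $z^m+(\eta u,0)\in Z'$ for small $\eta>0$, and so $u\in K_0$. The forms are therefore separating, and there are at least $\kappa_{\mathbb F}$ of them.

The vectors in $\mathcal A$ span $\mathbb R^{k+2}$ and have sum $3w$, so each of these forms has $g(w)>0$. The quadratic $g(w)t^2+\beta t+\beta'$ has the roots $m-1$ and $m$, and hence it determines $m$. No inequality is counted for two values of $m$, which gives $\rho_{\mathbb F}\ge M\kappa_{\mathbb F}$. □

**Corollary 4.1.**

(a) For rational instances in which $X$ is a unit simplex and $d=2$, it is $\exists\mathbb R$-complete to decide whether $\rho$ is at most a given integer $r$.

(b) There are a fixed $p$, a constant $\theta>1$, and rational instances with $p$ criteria, $d=2$, and arbitrarily large $\rho$, for which $\rho_{\mathbb Q}\ge\theta\rho$.

**Proof.** (a) Take $M=p+5$. By (8), $\operatorname{rk}^+_{\mathbb R}W\le r'$ if and only if $\rho\le M(3k+r')+p+4$. Hardness follows from (F4).

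For membership, first select $E$ from the columns of $C$ by linear programming. By Lemma 2.2, each facet of $P$ is determined by at most three coordinates and at most three points of $E$. So a system that defines $P$ can be computed in polynomial time. If $r$ is at least the size of this system, the answer is yes.

Otherwise, by Lemma 2.1 and the Farkas lemma, we ask for $r$ inequalities that hold on $E$, together with nonnegative multipliers that derive each inequality of $P$ from them. This is a system of polynomial conditions of polynomial size.

(b) Take $W$ from (F5), delete any zero rows, and let $M\to\infty$ in (8). Then $\rho_{\mathbb Q}/\rho$ tends to $\kappa_{\mathbb Q}/\kappa_{\mathbb R}>1$. □

## 5. Consequences for Outcome Space Methods

(a) Consider any method that starts from a $p$-simplex, adds one inequality per iteration, and ends with an efficiency-equivalent polyhedron. It needs at least $\rho-p-1$ iterations. The lower bounds of Section 3 therefore apply to the hybrid algorithm of Ref. 1. They remain valid if its cuts are replaced by deeper ones that remove dominated outcomes.

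(b) When $d\le p-2$, no facet of $Y$ is efficient. On the instances of Theorem 3.2, a change of polyhedron nevertheless saves at most $c(p,d)$ inequalities. This contrasts with inefficient vertices, all of which disappear when $Y$ is replaced by $P$.

(c) Each facet inequality of $Y$ involves at most $d+1$ criteria. For fixed $d$, the number of facets is polynomial in $p$ and $|E|$ jointly. For $d\le2$, it is $O(p^3|E|)$.

(d) A method that produces only rational inequalities cannot always return a smallest description. By Corollary 4.1(b), it cannot always come within a factor $1+o(1)$ either, however much time it is given.

## 6. Conclusions

We have determined the worst-case order of the number of inequalities needed for an efficiency-equivalent polyhedron, for each fixed dimension $d\ge1$ of the efficient outcome set and for efficient sets of size at least a constant multiple of $p$. The polyhedron of Ref. 1 attains this order. On individual instances, much smaller descriptions can exist, but deciding whether one exists is as hard as solving polynomial systems over the reals.

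Our hardness proof uses $d=2$ and a growing number of criteria. We have not settled the complexity of computing $\rho$ when $d=1$, or when $p\ge3$ is fixed.

## References

1. BENSON, H. P., *Hybrid Approach for Solving Multiple-Objective Linear Programs in Outcome Space*, Journal of Optimization Theory and Applications, Vol. 98, pp. 17–35, 1998.
2. BENSON, H. P., *An Outer Approximation Algorithm for Generating All Efficient Extreme Points in the Outcome Set of a Multiple Objective Linear Programming Problem*, Journal of Global Optimization, Vol. 13, pp. 1–24, 1998.
3. DAUER, J. P., and SALEH, O. A., *Constructing the Set of Efficient Objective Values in Multiple Objective Linear Programs*, European Journal of Operational Research, Vol. 46, pp. 358–365, 1990.
4. GALLAGHER, R. J., and SALEH, O. A., *A Representation of an Efficiency Equivalent Polyhedron for the Objective Set of a Multiple Objective Linear Program*, European Journal of Operational Research, Vol. 80, pp. 204–212, 1995.
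5. BURTON, B. A., and OZLEN, M., *Projective Geometry and the Outer Approximation Algorithm for Multiobjective Linear Programming*, arXiv:1006.3085, 2010.
6. McMULLEN, P., *The Maximum Numbers of Faces of a Convex Polytope*, Mathematika, Vol. 17, pp. 179–184, 1970.
7. BÖKLER, F., and MUTZEL, P., *Output-Sensitive Algorithms for Enumerating the Extreme Nondominated Points of Multiobjective Combinatorial Optimization Problems*, Algorithms – ESA 2015, Springer, Berlin, Germany, pp. 288–299, 2015.
8. HERRMANN, S., JOSWIG, M., and PFETSCH, M. E., *Computing the Bounded Subcomplex of an Unbounded Polyhedron*, arXiv:1006.2767, 2010.
9. EPPSTEIN, D., and LÖFFLER, M., *Bounds on the Complexity of Halfspace Intersections when the Bounded Faces Have Small Dimension*, arXiv:1103.2575, 2011.
10. COHEN, J. E., and ROTHBLUM, U. G., *Nonnegative Ranks, Decompositions, and Factorizations of Nonnegative Matrices*, Linear Algebra and Its Applications, Vol. 190, pp. 149–168, 1993.
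11. GILLIS, N., and GLINEUR, F., *On the Geometric Interpretation of the Nonnegative Rank*, Linear Algebra and Its Applications, Vol. 437, pp. 2685–2712, 2012.
12. SHITOV, Y., *A Universality Theorem for Nonnegative Matrix Factorizations*, arXiv:1606.09068, 2016.
13. DOBBINS, M. G., HOLMSEN, A., and MILTZOW, T., *A Universality Theorem for Nested Polytopes*, arXiv:1908.02213, 2019.
14. CHISTIKOV, D., KIEFER, S., MARUŠIĆ, I., SHIRMOHAMMADI, M., and WORRELL, J., *Nonnegative Matrix Factorization Requires Irrationality*, SIAM Journal on Applied Algebra and Geometry, Vol. 1, pp. 285–307, 2017.
15. EHRGOTT, M., *Multicriteria Optimization*, 2nd Edition, Springer, Berlin, Germany, 2005.
16. EHRGOTT, M., and NICKEL, S., *On the Number of Criteria Needed to Decide Pareto Optimality*, Mathematical Methods of Operations Research, Vol. 55, pp. 329–345, 2002.
17. ZIEGLER, G. M., *Lectures on Polytopes*, Springer, New York, New York, 1995.
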